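\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rTT}{\operatorname{rank}_{\rm TT}}
\newcommand{\rCP}{\operatorname{rank}_{\rm CP}}
\newcommand{\rSym}{\operatorname{rank}_{\rm Sym}}

\title{Canonical decompositions of LCM tensors of fixed even order within a constant factor of the tensor-train rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper combines multilinear algebra, algebraic complexity, and multiplicative number theory. Hakula, Ilmonen, and Kaarnioja expressed the maximal tensor-train (TT) rank of the $n$-dimensional order $d$ LCM tensor as the size of a multiplication table of pairwise coprime integers. We prove that, for each fixed even order $d=2k\geq4$, a constant multiple of this number of terms suffices for a symmetric canonical decomposition. The TT rank, the canonical rank, and the symmetric rank all have the order of magnitude $n^k(\log n)^{-\delta_k}(\log\log n)^{-3/2}$, where $\delta_k$ is the exponent of the $k$-dimensional multiplication table. The previously known decomposition has $n^{2k-o(1)}$ terms. The result extends to every symmetric multiplicative function of $d$ variables that satisfies a nondegeneracy condition at each prime. For LCM tensors of fixed odd order, the canonical rank is smaller than $n^{d/2}$ by a power of $n$. For $d=3$ it equals $n^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication.
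\end{abstract}

\section{Introduction}
The problem studied here comes from lattice theory and scientific computing, and its solution draws on algebraic complexity and analytic number theory.

A structured tensor can be compressed in several formats. The canonical (CP) decomposition writes it as a sum of rank-1 tensors, and the tensor-train (TT) decomposition~\cite{Osel} writes its elements as products of matrices. A canonical decomposition with $r$ terms yields a TT decomposition of rank at most $r$, so an upper bound for the canonical rank is the stronger statement. It is usually much stronger: a generic $n$-dimensional tensor of fixed even order $d$ has TT rank $n^{d/2}$, while its canonical rank is of order $n^{d-1}$.

GCD and LCM tensors extend the matrices studied by Smith~\cite{Smith}. Ilmonen~\cite{Ilmonen} found an $n$-term symmetric canonical decomposition for meet tensors on meet closed sets of size $n$, a class that includes the GCD tensor on $\{1,\ldots,n\}$. Hakula, Ilmonen, and Kaarnioja~\cite{HIK} considered the LCM tensor
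\begin{equation}\label{lcm}
A_{i_1,\ldots,i_d}=\operatorname{lcm}(i_1,\ldots,i_d),\qquad i_1,\ldots,i_d\in\{1,\ldots,n\},
\end{equation}
and proved that its maximal TT rank is the number of distinct products of $\lfloor d/2\rfloor$ pairwise coprime integers up to $n$. They left open the growth of this number and called for further work on decompositions of join tensors. Kaarnioja~\cite{Kaar} then constructed a symmetric canonical decomposition with one term for each distinct element of $A$, and studied its minimality when $n\leq\lfloor d/2\rfloor$. For fixed $d$ that decomposition has $n^{d-o(1)}$ terms, whereas the TT rank gives only the lower bound $n^{\lfloor d/2\rfloor-o(1)}$.

The order of magnitude of the ordinary multiplication table was found by Ford~\cite{Ford} for two factors and by Koukoulopoulos~\cite{Kou} for any fixed number of factors. For two factors, Green and Sawhney~\cite{GS} have announced an asymptotic formula, and Ford, Gabdullin, and Pratt~\cite{FGP} have counted the integers with many divisors in a dyadic interval.

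In this work we close the gap between the two formats, up to a constant factor, in every fixed even order. For $d=2k\geq4$ we prove in Theorem~\ref{main} that
\[
\rSym A\asymp\rCP A\asymp\rTT A\asymp\frac{n^k}{(\log n)^{\delta_k}(\log\log n)^{3/2}},
\]
with $\delta_k$ given by~\eqref{delta} and with constants depending only on $d$. The estimate for the TT rank alone is close to the theorem of Koukoulopoulos; the main contribution is the canonical decomposition that matches it. The theorem holds for every symmetric multiplicative function for which the numbers $w_p$ in~\eqref{wp} are all nonzero. For fixed odd $d\geq 3$ we show that the canonical rank of $A$ is smaller than $n^{d/2}$ by a power of $n$, and for $d=3$ that its exponent is half the exponent of matrix multiplication. We do not determine the exponent for odd $d\geq5$.

The idea is the following. After a change of basis, the dominant part of the tensor consists of the elements in which each prime that occurs divides exactly two indices. The primes are thus distributed over the edges of a graph on the $d$ modes. An identity of Coppersmith--Winograd type~\cite{CW} handles all distributions of a given set of primes together, at a bounded average cost. Fast matrix multiplication~\cite{Strassen,CZ} gives a saving when the graph has a heavy odd cycle. When it has none, the product of the primes essentially belongs to the multiplication table.

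\subsection{Outline of the paper}
Section~\ref{prelim} fixes the notation and states the results that we use from the literature. Section~\ref{tables} gives an upper bound for multiplication tables counted with truncated multiplicities. The main theorem is stated in Section~\ref{decomp} and proved in Subsections~\ref{pairs}--\ref{even}. Odd orders are treated in Subsection~\ref{odd}, and we end with some open questions.

\section{Notations and preliminaries}\label{prelim}
Throughout, $d\geq3$ is fixed, $k=\lfloor d/2\rfloor$, $n\geq16$, and $p$ denotes a prime. The constants implied by $O$, $\ll$, and $\asymp$ depend only on $d$ and on the parameters $\varepsilon,\eta,\theta$ where these occur. The M\"obius function is $\mu$. The number of ordered factorizations of $m$ into $l$ positive integers is $\tau_l(m)$, and $\tau_l(m;N)$ counts those whose factors are all at most $N$. For $l=0$ both are the indicator of $m=1$.

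\subsection{Tensor ranks and graph tensors}
We work over $\mathbb C$. The canonical rank $\rCP A$ is the least number of rank-1 tensors with sum $A$. For symmetric $A$, the symmetric rank $\rSym A$ is defined in the same way using multiples of tensors $v^{\otimes d}$. The maximal TT rank $\rTT A$ is the largest rank of the unfolding matrices $A_{[l]}$, whose rows are indexed by $(i_1,\ldots,i_l)$ and columns by $(i_{l+1},\ldots,i_d)$. For symmetric $A$,
\begin{equation}\label{chain}
\rTT A\leq\rCP A\leq\rSym A\leq2^{d-1}\rCP A.
\end{equation}
The last inequality holds because, by polarization, the symmetrization of $v_1\otimes\cdots\otimes v_d$ is a linear combination of the tensors $(v_1\pm v_2\pm\cdots\pm v_d)^{\otimes d}$. A \emph{restriction} of a tensor is obtained by applying a linear map to each mode. This does not increase the canonical rank.

Consider a graph on $\{1,\ldots,d\}$ with a dimension $n_e\geq1$ attached to each edge $e$. Its \emph{graph tensor} is
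\[
\sum_{(j_e):\,1\leq j_e\leq n_e}\ \bigotimes_{a=1}^d\Big(\bigotimes_{e\ni a}\mathbf e_{j_e}\Big),
\]
where the $\mathbf e_j$ are standard basis vectors. Its canonical rank is at most $\prod_en_e$. Let $\omega_l$ be the limit, as $r\to\infty$, of the base $r$ logarithm of the canonical rank of the $l$-cycle with all dimensions equal to $r$. This limit exists, $\omega_l\geq l-1$, and $\omega=\omega_3$ is the exponent of matrix multiplication~\cite{CZ}. Christandl and Zuiddam extended Strassen's algorithm to all odd cycles.

\begin{theorem}[{cf.~\cite[Theorem 3.1]{CZ}}]\label{surgery}
For odd $l\geq3$, the graph tensor of the $l$-cycle with all dimensions equal to $2$ has canonical rank at most $2^l-1$.
\end{theorem}

\begin{corollary}\label{cycle}
If a graph on $\{1,\ldots,d\}$ contains an odd cycle on which $n_e\geq x\geq1$ for every edge, then its graph tensor has canonical rank $\ll x^{-1/2^d}\prod_en_e$.
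\end{corollary}
\begin{proof}
Let $l\leq d$ be the length of the cycle and let $2^r\leq x<2^{r+1}$. Fix the indices of the other edges, and cut the range of each index on the cycle into at most $2n_e/2^r$ pieces of size at most $2^r$. This writes the tensor as a sum of at most $2^{l-rl}\prod_en_e$ parts. Up to fixed vectors in the remaining modes, each part is a restriction of the $r$th Kronecker power of the tensor in Theorem~\ref{surgery}. The rank is therefore at most $2^l(1-2^{-l})^r\prod_en_e$, and $(1-2^{-l})^r\leq2^{-r/2^d}\leq2x^{-1/2^d}$.
\end{proof}

\subsection{Multiplicative tensors}
For $u\in\mathbb Z_+^d$ put $|u|=u_1\cdots u_d$. A function $F\colon\mathbb Z_+^d\to\mathbb C$ is \emph{multiplicative} if $F(1,\ldots,1)=1$ and $F(u_1v_1,\ldots,u_dv_d)=F(u)F(v)$ whenever $|u|$ and $|v|$ are coprime. We write $F|_n$ for the tensor formed by the values of $F$ on $\{1,\ldots,n\}^d$. If $F$ is symmetric and multiplicative, set
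\begin{equation}\label{wp}
w_p=F(p,p,1,\ldots,1)-F(p,1,\ldots,1)^2,
\end{equation}
and call $F$ \emph{nondegenerate} if $w_p\neq0$ for every $p$. For example, if $f$ is a multiplicative function of one variable, then $F=f\circ\operatorname{lcm}$ has $w_p=f(p)-f(p)^2$. In particular the function in~\eqref{lcm} is nondegenerate.

We identify any function $F$ on $\mathbb Z_+^d$ with the formal series
\[
\sum_uF(u)X^u,\qquad X^u=\prod_{a=1}^d\prod_pX_{p,a}^{v_p(u_a)},
\]
where $v_p$ is the $p$-adic valuation. Multiplication of series is Dirichlet convolution. A multiplicative $F$ is a product of local factors $F_p$ in the variables $X_{p,1},\ldots,X_{p,d}$. We call a series \emph{decomposable} if it is a product of series, each involving the variables of only one mode $a$.

For $y\in\mathbb R_+^d$, let $R(F;y)$ be the canonical rank of the truncation of $F$ to the box $u_a\leq y_a$, $1\leq a\leq d$. It is zero if the box is empty. Tensors of rank at most one are exactly the truncations of decomposable series, and the truncation of a product depends only on the truncations of its factors. Hence
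\begin{equation}\label{rules}
\begin{gathered}
R(F+F';y)\leq R(F;y)+R(F';y),\qquad R(FF';y)\leq R(F;y)R(F';y),\\
R(X^uF;y)=R(F;y_1/u_1,\ldots,y_d/u_d).
\end{gathered}
\end{equation}

\begin{lemma}\label{center}
Let $F$ be symmetric and multiplicative, let $B(u)=\prod_aF(u_a,1,\ldots,1)$, and let $T$ be the quotient of series $F/B$. Then $T|_n$ and $F|_n$ have the same canonical rank and the same unfolding ranks. Moreover, $T$ is multiplicative, each nonconstant monomial of $T_p$ involves at least two modes, and
\begin{equation}\label{local}
T_p=1+E_p+(\text{terms of degree at least }3),\qquad E_p=w_p\sum_{a<b}X_{p,a}X_{p,b}.
\end{equation}
\end{lemma}
\begin{proof}
The series $B$ is multiplicative and decomposable. Multiplication by it acts on each mode of a truncation by a triangular matrix with unit diagonal, which preserves the ranks. The factors $F_p$ and $B_p$ agree when the variables of all modes but one are set to zero, so $T_p$ then becomes $1$. Comparing the coefficients of $X_{p,a}X_{p,b}$ in $F_p=T_pB_p$ gives~\eqref{local}.
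\end{proof}

\subsection{Multiplication tables and random walks}
For $k\geq2$ put
\begin{equation}\label{delta}
\lambda=\frac{k-1}{\log k},\qquad\delta_k=\lambda\log\lambda-\lambda+1,\qquad
\Delta(N)=\frac1{(\log N)^{\delta_k}(\log\log N)^{3/2}}.
\end{equation}
Thus $\delta_2=0.086\ldots$ and $\delta_3=0.270\ldots$.

\begin{theorem}[cf.~\cite{Ford,Kou}]\label{FK}
For $k\geq2$ and $N\geq16$, the number of $m$ with $\tau_k(m;N)>0$ is $\asymp N^k\Delta(N)$.
\end{theorem}

We also need a ballot estimate~\cite[Lemma 2.2]{AS}. Let $(S_l)$ be an integer-valued random walk with $S_0=0$ and with independent, identically distributed steps of mean zero and finite positive variance. Then, for integers $r,v,l\geq0$,
\begin{equation}\label{ballot}
\mathbb P\big(\min_{i\leq l}S_i\geq-r,\ S_l=v-r\big)\leq C(1+r)(1+v)(1+l)^{-3/2},
\end{equation}
where $C$ depends only on the distribution of the steps.

\section{Multiplication tables with multiplicities}\label{tables}
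Let $k\geq2$ in this section. Put $h=1/\lambda$ and $\rho=e^h$, so that $\rho^{k-1}=k$. Since $1<hk<k$, we can write $hk=k^\beta$ with $0<\beta<1$. Set $\gamma=(1+\beta)/2$ and $\kappa=1-\gamma$.

\begin{proposition}\label{mult}
For $0<\eta<1$, $N\geq16$, $t\geq1$, and $x>0$,
\[
\sum_{m\leq x}\mu^2(m)\min\Big\{1,\frac{\tau_k(m;N)}t\Big\}\ll t^{-\kappa}x^{1-\eta}N^{k\eta}\Delta(N).
\]
\end{proposition}

We need the decay in $t$ without any loss in the factor $\Delta(N)$. For two factors, sharp estimates of this kind are given in~\cite{FGP}. Our argument follows the scheme of the upper bounds in~\cite{Ford,Kou}, from which the quantity $L(q)$ and the grouping of the primes below are adapted. We prepare the proof with two lemmas.

\begin{lemma}\label{walk}
Let $b_1,b_2,\ldots$ be independent Poisson variables of mean $1$, and put $W_J=\sum_{i\leq J}(b_i-1)$ and $Y_J=1+\sum_{i\leq J}b_i\rho^{i-J}$. For $K\geq1$,
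\[
\mathbb E\Big[k^{\beta W_K}\min_{0\leq J\leq K}k^{-\gamma W_J}Y_J^{k-1}\Big]\ll K^{-3/2}.
\]
\end{lemma}
\begin{proof}
Summing~\eqref{ballot} over $v$ gives, for $S=\pm W$ and $\theta>0$,
\begin{equation}\label{laplace}
\mathbb E\big[k^{-\theta S_l};\ \min_{i\leq l}S_i\geq-r\big]\ll(1+r)k^{\theta r}(1+l)^{-3/2}.
\end{equation}
Take $J$ to be a point where $W$ attains its maximum on $[0,K]$. Split the walk at $J$ and reverse the order of the first $J$ steps. By independence, the expectation in the lemma is at most $\sum_{J=0}^K\xi_J\zeta_{K-J}$, where, with $\theta=\gamma-\beta>0$,
\[
\xi_J=\mathbb E\Big[k^{-\theta W_J}\Big(1+\sum_{i\leq J}b_i\rho^{1-i}\Big)^{k-1};\ \min_{j\leq J}W_j\geq0\Big],\qquad
\zeta_l=\mathbb E\big[k^{\beta W_l};\ \max_{j\leq l}W_j\leq0\big].
\]
By~\eqref{laplace}, $\zeta_l\ll(1+l)^{-3/2}$. By H\"older's inequality, the $(k-1)$th power in $\xi_J$ is $\ll1+\sum_{i\leq J}\rho^{-i}b_i^{k-1}$. Replacing the value $b_i=r$ by $b_i=0$ lowers the walk by $r$ from time $i$ onward, and $\mathbb P(b_i=r)=\mathbb P(b_i=0)/r!$. Thus, uniformly in $i\leq J$,
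\[
\mathbb E\big[b_i^{k-1}k^{-\theta W_J};\ \min_{j\leq J}W_j\geq0\big]
\leq\sum_{r\geq1}\frac{r^{k-1}}{r!}\,\mathbb E\big[k^{-\theta W_J};\ \min_{j\leq J}W_j\geq-r\big]\ll(1+J)^{-3/2}.
\]
Hence $\xi_J\ll(1+J)^{-3/2}$. Finally, $\sum_{J=0}^K(1+J)^{-3/2}(1+K-J)^{-3/2}\ll K^{-3/2}$.
\end{proof}

Let $\mathcal P(N)$ be the set of squarefree integers with no prime factor above $N$. For squarefree $q$ and $\nu\in\mathbb Z^k$, let $g(q;\nu)$ count the factorizations $q=q_1\cdots q_k$ with $\lfloor\log_2q_i\rfloor=\nu_i$ for all $i$. Let $L(q)$ be the number of $\nu$ with $g(q;\nu)>0$.

\begin{lemma}\label{Lsum}
For $N\geq16$,
\[
\sum_{q\in\mathcal P(N)}\frac{L(q)^\gamma\tau_k(q)^{1-\gamma}}q\ll(\log N)^k\Delta(N).
\]
\end{lemma}
\begin{proof}
Let $q=q'q''$. Once a factorization of $q''$ is fixed, each of $\nu_1,\ldots,\nu_{k-1}$ has $O(1+\log q')$ possible values, and these determine $\nu_k$ up to $O(1)$. Thus $L(q)\ll\tau_k(q'')(1+\log q')^{k-1}$, and
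\begin{equation}\label{Lbound}
L(q)^\gamma\tau_k(q)^{1-\gamma}\ll\tau_k(q)\,\tau_k(q')^{-\gamma}(1+\log q')^{\gamma(k-1)}.
\end{equation}

Let $Q_0$ be the set of primes up to $2/h$. Divide the other primes into consecutive groups $Q_1,Q_2,\ldots$, each as long as possible subject to $\sum_{p\in Q_j}1/p\leq h$. Each of these sums exceeds $h/2$, so by Mertens' theorem $\min Q_j$ grows doubly exponentially. The $j$th sum differs from $h$ by less than $1/\min Q_{j+1}$, which is summable. A second use of Mertens' theorem gives $\log\log\max Q_j=jh+O(1)$. Therefore $\log p\ll\rho^j$ for $p\in Q_j$, and the primes up to $N$ lie in $Q_0\cup\cdots\cup Q_K$ for some positive integer $K=\lambda\log\log N+O(1)$.

Suppose that $q$ has $b_j$ prime factors in $Q_j$ for $1\leq j\leq K$, and define $W_J$ and $Y_J$ from these numbers as in Lemma~\ref{walk}. Let $q'$ be the part of $q$ composed of primes in $Q_0\cup\cdots\cup Q_J$. Then $\tau_k(q')\geq k^{J+W_J}$ and $1+\log q'\ll\rho^JY_J$. Since $\rho^{k-1}=k$ and $Y_J\geq1$, the left side of~\eqref{Lbound} is
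\[
\ll k^{K+W_K}\min_{0\leq J\leq K}k^{-\gamma W_J}Y_J^{k-1}.
\]
The sum of $1/q$ over the $q$ with given $b_1,\ldots,b_K$ is
\[
\ll\prod_{j=1}^K\frac{h^{b_j}}{b_j!}=e^Kh^{K+W_K}\prod_{j=1}^K\frac{e^{-1}}{b_j!}.
\]
By Lemma~\ref{walk}, the whole sum is $\ll(ehk)^KK^{-3/2}$. This is the assertion, because $\lambda\log(ehk)=k-\delta_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mult}]
We may assume that $t$ is an integer. Given integers $r_1,\ldots,r_k\geq0$ with sum $r$, put $z_i=2^{-r_i}N$, and let $\tau^*(m)$ count the factorizations $m=m_1\cdots m_k$ with $z_i/2<m_i\leq z_i$. We claim that
\begin{equation}\label{box}
\sum_m\mu^2(m)\min\{t,\tau^*(m)\}\ll t^\gamma\,2^{-r(1-\eta/2)}N^k\Delta(N).
\end{equation}
The left side is at most $z_1\cdots z_k=2^{-r}N^k$. This suffices if some $z_i<\sqrt N$, since then $2^{-r\eta/2}\leq N^{-\eta/4}\ll\Delta(N)$.

Suppose that all $z_i\geq\sqrt N$. For each squarefree $m$, select $\min\{t,\tau^*(m)\}$ of the factorizations counted by $\tau^*(m)$. Each of them has $m_i\geq N^{1/4}$ for all $i$, so
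\[
(\log N)^k\ll\prod_i\log m_i=\sum_{p_1\mid m_1}\cdots\sum_{p_k\mid m_k}\prod_i\log p_i.
\]
Sum this over all selected factorizations of all $m$, and put $q=m/(p_1\cdots p_k)\in\mathcal P(N)$. A tuple $(q,p_1,\ldots,p_k)$ determines $m$, so it arises at most $t$ times. Each occurrence gives a different factorization $q=\prod_i(m_i/p_i)$ with $m_i/p_i\leq z_i/p_i$. The number of occurrences is therefore at most
\[
\sum_{\nu:\ p_i\leq2^{-\nu_i}z_i\text{ for all }i}\min\{t,g(q;\nu)\}.
\]
If $g(q;\nu)>0$, Chebyshev's estimate gives
\[
\prod_i\sum_{p\leq2^{-\nu_i}z_i}\log p\ll\prod_i2^{-\nu_i}z_i\ll\frac{z_1\cdots z_k}q.
\]
Hence the left side of~\eqref{box} is
\[
\ll\frac{z_1\cdots z_k}{(\log N)^k}\sum_{q\in\mathcal P(N)}\frac1q\sum_\nu\min\{t,g(q;\nu)\}.
\]
The inner sum is at most $\min\{tL(q),\tau_k(q)\}\leq t^\gamma L(q)^\gamma\tau_k(q)^{1-\gamma}$, and Lemma~\ref{Lsum} proves~\eqref{box}.

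Now $\tau_k(m;N)$ is the sum of $\tau^*(m)$ over all $(r_1,\ldots,r_k)$, and $\min\{t,\cdot\}$ is subadditive. For $m\leq x$, only tuples with $2^{-r}\leq2^kx/N^k$ contribute. There are at most $(r+1)^{k-1}\ll2^{r\eta/2}$ tuples for each $r$. Summing~\eqref{box} and dividing by $t$ completes the proof.
\end{proof}

\begin{corollary}\label{squarefree}
The number of squarefree $m$ with $\tau_k(m;n)>0$ is $\gg n^k\Delta(n)$.
\end{corollary}
\begin{proof}
Let $M^*(x)$ count such $m$ up to $x$. Every $m$ with $\tau_k(m;n)>0$ is the product of a squarefull $v$ and a squarefree $m'\leq n^k/v$, and $\tau_k(m';n)>0$ because $m'\mid m$. By Theorem~\ref{FK} and Proposition~\ref{mult} with $t=1$ and $\eta=1/4$, for any $v_0\geq1$,
\[
n^k\Delta(n)\ll\sum_{v\text{ squarefull}}M^*(n^k/v)\ll v_0M^*(n^k)+n^k\Delta(n)\sum_{\substack{v>v_0\\ v\text{ squarefull}}}v^{-3/4}.
\]
The last series converges, so its contribution is absorbed by the left side when $v_0$ is a large constant.
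\end{proof}

\section{Canonical decompositions of LCM tensors}\label{decomp}
We first recall the result that we strengthen.

\begin{theorem}[cf.~\cite{HIK}]\label{source}
The maximal TT rank of the LCM tensor~\eqref{lcm} is
\[
\#\{i_1\cdots i_k\mid1\leq i_j\leq n\text{ and }\gcd(i_j,i_l)=1\text{ for all }j\neq l\},\qquad k=\lfloor d/2\rfloor.
\]
\end{theorem}

In even order the same quantity governs the canonical and symmetric ranks.

\begin{theorem}\label{main}
Let $d=2k\geq4$ and $n\geq16$, and let $F\colon\mathbb Z_+^d\to\mathbb C$ be symmetric and multiplicative. Then $\rSym F|_n\ll n^k\Delta(n)$. If $F$ is nondegenerate, and in particular if $F|_n$ is the LCM tensor~\eqref{lcm}, then
\[
\rSym F|_n\asymp\rCP F|_n\asymp\rTT F|_n\asymp\frac{n^k}{(\log n)^{\delta_k}(\log\log n)^{3/2}}.
\]
The implied constants depend only on $d$.
\end{theorem}

\emph{Remark.} For real-valued $F$ the theorem also holds for ranks over $\mathbb R$, since the real part of a complex rank-1 tensor is a sum of $2^{d-1}$ real ones. By Theorem~\ref{source}, the estimate for the TT rank of the LCM tensor holds for $d=2k+1\geq5$ as well.

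The proof rests on three lemmas, which are valid for every $d\geq3$. In them, $F$ is symmetric and multiplicative, and $T$ and $E_p$ are as in Lemma~\ref{center}.

\subsection{Reduction to pairs of modes}\label{pairs}
For $j\geq1$, cut $I_j=[j^8,(j+1)^8)$ into $O(j^3)$ intervals of length at most $j^4$. If $j\geq2$ and one of these intervals contains at least $j^2$ primes, we call its set of primes a \emph{cell of level} $j$. Primes that lie in no cell are \emph{exceptional}; there are $O(j^5)$ of them in $I_j$. For primes $p,p'$ in a cell $C$ of level $j$,
\begin{equation}\label{cells}
p/p'\leq1+j^{-4},\qquad\#C\geq j^2\geq p^{1/8}.
\end{equation}
Note that $\prod_{j\geq2}(1+j^{-4})<2$. Define
\[
E_C=\sum_{p\in C}E_p,\qquad G_j=1+\sum_{C\text{ of level }j}E_C,\qquad G=\prod_{j\geq1}G_j.
\]

\begin{lemma}\label{factor}
Let $H=T/G$ and $\sigma=12/25$. Then $\sum_{u:\,H(u)\neq0}|u|^{-\sigma}\ll1$.
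\end{lemma}
\begin{proof}
We have $H=\prod_jH_j$, where the series $H_j=G_j^{-1}\prod_{p\in I_j}T_p$ involve disjoint sets of variables. By~\eqref{local} and the geometric series for $G_j^{-1}$, every monomial $X^u$ of $H_j$ has $|u|$ squarefull. The part of $H_j$ of degree two is the sum of $E_p$ over the exceptional $p\in I_j$, so $|u|=p^2$ occurs only for these primes.

Exactly $\tau_d(v)$ vectors $u$ have $|u|=v$. Put
\[
s_j=\sum_{p\in I_j}\sum_{l\geq2}\tau_d(p^l)p^{-l\sigma}\ll j^{7-16\sigma}=j^{-17/25}.
\]
Sort the nonconstant monomials of $H_j$ according to whether $|u|$ is the square of a prime, is a higher power of a prime, or has at least two distinct prime factors. The sum of $|u|^{-\sigma}$ over these monomials is then
\[
\ll j^{5-16\sigma}+\sum_{p\in I_j}p^{-3\sigma}+(e^{s_j}-1-s_j).
\]
The last term is $O(j^{-34/25})$ and $3\sigma>1$, so this bound is summable over $j$. Taking the product over $j$ proves the lemma.
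\end{proof}

\subsection{Two decompositions of the pair terms}\label{two}
Put $N=2n$, $D=\binom d2$, and $c=2^{-d}/8$. An \emph{edge factorization} of a squarefree $m$ is a factorization $m=\prod_em_e$ indexed by the $D$ edges of the complete graph on $\{1,\ldots,d\}$. It is \emph{admissible} if $\prod_{e\ni a}m_e\leq N$ for every vertex $a$. Its \emph{defect} is the least positive integer $Z$ such that the edges with $m_e>Z$ form a bipartite graph. Define
\[
\Phi(m)=\sum Z^{-c},
\]
where the sum runs over the admissible edge factorizations of $m$.

\begin{lemma}\label{rankG}
Let $1\leq y_a\leq n$ for all $a$, and put $V=2^dy_1\cdots y_d$. Then
\[
R(G;y)\ll\sum_{m\leq\sqrt V}\mu^2(m)\Big(1+\log\frac V{m^2}\Big)\min\{1,\Phi(m)\}.
\]
\end{lemma}
\begin{proof}
A \emph{pattern} $\Pi$ is a finite set of cells of distinct levels. We have $G=\sum_\Pi G_\Pi$, where $G_\Pi=\prod_{C\in\Pi}E_C$. Let $M(\Pi)$ be the set of products of one prime from each cell of $\Pi$. These sets are pairwise disjoint, they consist of squarefree integers, and $\#M(\Pi)=\prod_{C\in\Pi}\#C$. By~\eqref{cells}, any two elements of $M(\Pi)$ differ by a factor less than $2$.

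Fix a pattern for which $G_\Pi$ does not vanish on the box, and fix any $m\in M(\Pi)$. Each monomial $X^u$ of $G_\Pi$ has $|u|\geq m^2/4$, so $m^2\leq V$. We prove the two bounds
\begin{align}
R(G_\Pi;y)&\ll\#M(\Pi)\,\big(1+\log(V/m^2)\big),\label{first}\\
R(G_\Pi;y)&\ll\#M(\Pi)\,\Phi(m).\label{second}
\end{align}
The lemma follows by taking the smaller bound, averaging over $m\in M(\Pi)$, and summing over $\Pi$.

For~\eqref{first} we use a $d$-mode form of the identity of Coppersmith and Winograd~\cite{CW}, followed by interpolation as in~\cite{Bini}. Put
\[
U_C=\sum_{p\in C}w_p\prod_{a=1}^d(1+X_{p,a})-\sum_{p\in C}w_p-\sum_{a=1}^d\Big(\sum_{p\in C}w_pX_{p,a}\Big).
\]
This is a sum of $\#C+1+d$ decomposable series. It equals $E_C$ plus terms of degree at least three, each involving a single prime. Hence $U=\prod_{C\in\Pi}U_C$ is a sum of at most
\[
\#M(\Pi)\prod_{j\geq2}\Big(1+\frac{d+1}{j^2}\Big)\ll\#M(\Pi)
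\]
decomposable series, and $U$ equals $G_\Pi$ plus terms of degree greater than $2\#\Pi$. A monomial $X^u$ of $U$ of degree $2\#\Pi+r$ has $|u|\geq2^rm^2/4$. If it lies in the box, then $2^r\leq V/m^2$. So the truncation of $z^{-2\#\Pi}U(zX)$ is a polynomial in $z$ of degree at most $\log_2(V/m^2)$, and its constant term is the truncation of $G_\Pi$. This constant term is a linear combination of at most $1+\log_2(V/m^2)$ values of the polynomial at nonzero points. Each value has rank $\ll\#M(\Pi)$, which proves~\eqref{first}.

For~\eqref{second}, expand $G_\Pi=\sum_\varphi G_\varphi$ over all maps $\varphi$ from $\Pi$ to the set of edges, where
\[
G_\varphi=\prod_{C\in\Pi}\ \sum_{p\in C}w_p\prod_{a\in\varphi(C)}X_{p,a}.
\]
Then $G_\varphi$ is a restriction of the graph tensor with dimensions $n_e=\prod_{\varphi(C)=e}\#C$. Indeed, the index on $e$ is a choice of one prime from each cell assigned to $e$, each mode multiplies the primes on its edges, and each weight $w_p$ is absorbed at one endpoint. We have $\prod_en_e=\#M(\Pi)$.

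Let $m_e$ be the product of the prime factors of $m$ whose cells are assigned to $e$. Distinct maps $\varphi$ give distinct edge factorizations of $m$. If a monomial $X^u$ of $G_\varphi$ lies in the box, then $\prod_{e\ni a}m_e\leq2u_a\leq N$ by~\eqref{cells}, so the factorization is admissible. Let $Z$ be its defect. If $Z>1$, the edges with $m_e\geq Z$ contain an odd cycle, and on this cycle $n_e\geq m_e^{1/8}\geq Z^{1/8}$ by~\eqref{cells}. Corollary~\ref{cycle} gives $R(G_\varphi;y)\ll Z^{-c}\#M(\Pi)$. This bound is trivial if $Z=1$. Summing over $\varphi$ proves~\eqref{second}.
\end{proof}

\begin{lemma}\label{count}
There is an $\eta\in(0,1/25)$, depending only on $d$, such that for $x>0$,
\[
\sum_{m\leq x}\mu^2(m)\min\{1,\Phi(m)\}\ll x^{1-\eta}N^{d\eta/2}\Psi(n),\qquad
\Psi(n)=\begin{cases}\Delta(n)&\text{if $d$ is even},\\ n^{-\eta/4}&\text{if $d$ is odd}.\end{cases}
\]
\end{lemma}
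\begin{proof}
Put $\alpha=c/(4D)$. Let $\eta=\alpha\kappa/2$ if $d$ is even and $\eta=\alpha/2$ if $d$ is odd.

Consider an admissible edge factorization of $m$ with defect $Z$. Divide the vertices into two classes, of sizes $l\leq k$ and $d-l$, so that $m_e\leq Z$ on all edges inside the classes. Let $s$ be the product of the $m_e$ on these inner edges, and let $m'=m/s$. Then $s\leq Z^D$, so $Z^{-c}\leq s^{-4\alpha}$. Given the classes and $s$, there are at most $\tau_D(s)\ll s^{2\alpha}$ choices for the inner factors. Grouping the other factors by their endpoints in either class gives two factorizations of $m'$, with $l$ and $d-l$ factors, all at most $N$. Since $m'$ is squarefree, the factors $m_e$ on the edges between the classes are recovered from these two factorizations as greatest common divisors. Thus
\begin{equation}\label{Phi}
\Phi(m)\ll\sum_{l=0}^k\ \sum_{sm'=m}s^{-2\alpha}\tau_l(m';N)\tau_{d-l}(m';N).
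\end{equation}

As $\min\{1,\cdot\}$ is subadditive, we may treat each pair $(l,s)$ separately. If $l<d/2$, then only $m'\leq N^{(d-1)/2}$ contribute. By the divisor bound, the contribution of the pair is
\[
\ll s^{-2\alpha}N^{\eta/4}\min\{x/s,N^{(d-1)/2}\}\leq s^{-2\alpha}(x/s)^{1-\eta}N^{d\eta/2-\eta/4}.
\]
If $l=d/2=k$, we use $\min\{1,v^2\}\leq\min\{1,v\}$ with $v=\tau_k(m';N)/s^\alpha$. Proposition~\ref{mult} with $t=s^\alpha$ shows that the contribution is
\[
\ll s^{-\alpha\kappa}(x/s)^{1-\eta}N^{k\eta}\Delta(N).
\]
In both cases the contribution is $\ll s^{-1-\eta}x^{1-\eta}N^{d\eta/2}\Psi(n)$, and the sum over $s$ converges.
\end{proof}

\subsection{Tensors of even order}\label{even}
\begin{proof}[Proof of Theorem~\ref{main}]
Split the sum in Lemma~\ref{rankG} into the ranges $2^{-r-1}\sqrt V<m\leq2^{-r}\sqrt V$. Lemma~\ref{count} gives
\[
R(G;y)\ll\sum_{r\geq0}(1+r)\big(2^{-r}\sqrt V\big)^{1-\eta}N^{d\eta/2}\Psi(n)\ll V^{(1-\eta)/2}N^{d\eta/2}\Psi(n).
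\]
For $y_a=n/u_a$ we have $V=N^d/|u|$. Since $(1-\eta)/2\geq\sigma$, it follows that
\[
R(G;n/u_1,\ldots,n/u_d)\ll|u|^{-\sigma}n^{d/2}\Psi(n).
\]
This also holds if some $u_a>n$, as the box is then empty. Now $T=\sum_uH(u)X^uG$. By Lemma~\ref{center}, the rules~\eqref{rules}, and Lemma~\ref{factor},
\begin{equation}\label{upper}
\rCP F|_n\leq\sum_{u:\,H(u)\neq0}R(G;n/u_1,\ldots,n/u_d)\ll n^{d/2}\Psi(n).
\end{equation}
This bound is valid for every $d\geq3$. For even $d$, together with~\eqref{chain}, it gives all the upper bounds in the theorem.

Let $F$ be nondegenerate. For each squarefree $m$ with $\tau_k(m;n)>0$, choose one factorization $m=m_1\cdots m_k$ with all $m_i\leq n$. Consider the submatrix of $(T|_n)_{[k]}$ with elements
\[
T(m_1,\ldots,m_k,m'_1,\ldots,m'_k).
\]
If $m\neq m'$, some prime divides exactly one of the arguments, and the element vanishes by Lemma~\ref{center}. If $m=m'$, the element is $\prod_{p\mid m}w_p\neq0$. The submatrix is therefore diagonal and invertible, and Corollary~\ref{squarefree} gives $\rTT F|_n\gg n^k\Delta(n)$. The other lower bounds follow from~\eqref{chain}.
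\end{proof}

\subsection{Tensors of odd order}\label{odd}
In odd order the canonical rank is tied to the complexity of matrix multiplication.

\begin{theorem}\label{oddthm}
Let $d\geq3$ be fixed and odd, and let $F$ be symmetric, multiplicative, and nondegenerate. There is a $c_d>0$, depending only on $d$, such that, as $n\to\infty$,
\[
n^{\omega_d/2-o(1)}\leq\rCP F|_n\leq\rSym F|_n\ll n^{d/2-c_d}.
\]
For $d=3$, both ranks equal $n^{\omega/2+o(1)}$.
\end{theorem}
\begin{proof}
The upper bound is~\eqref{upper} combined with~\eqref{chain}. For the lower bound, assign pairwise disjoint sets of $\lfloor\pi(\sqrt n)/d\rfloor$ primes up to $\sqrt n$ to the edges of the $d$-cycle. In mode $a$ of $T|_n$, keep only the indices that are a product of one prime from each of the two edges at $a$. By~\eqref{local}, an element of this subtensor vanishes unless the two ends of every edge use the same prime. In that case it is the product of the corresponding numbers $w_p$. After a diagonal rescaling, the subtensor is the graph tensor of the $d$-cycle with all dimensions equal to $\lfloor\pi(\sqrt n)/d\rfloor=n^{1/2-o(1)}$. This proves the lower bound.

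It remains to prove the matching upper bound for $d=3$. Fix $\varepsilon>0$. The number of integers up to $n$ with a given radical $r$ is at most
\begin{equation}\label{radical}
n^\varepsilon\prod_{p\mid r}(p^\varepsilon-1)^{-1}\ll n^\varepsilon.
\end{equation}
Let $T^{ab}$ be obtained from $T$ by setting the variables of the mode other than $a$ and $b$ to zero, and write
\[
T=H'\,T^{12}T^{13}T^{23}.
\]
By Lemma~\ref{center}, in each monomial $X^u$ of $T^{ab}$ the coordinates $u_a$ and $u_b$ have the same radical. By the same lemma, $H'_p$ becomes $1$ when any one of its three variables is set to zero. So in each monomial of $H'$ all three coordinates have the same radical.

Discard from these four series all monomials with a coordinate above $n$. Split each $T^{ab}$ into $O(\log n)$ parts according to the interval $[n_{ab},2n_{ab})$ that contains the radical, where $n_{ab}$ is a power of two. By~\eqref{radical}, such a part has $\ll n^{2\varepsilon}n_{ab}$ monomials. Consider the product of a monomial of $H'$ with radical $r$ and one part of each $T^{ab}$. It is a sum of $O(n^{6\varepsilon})$ restrictions of the graph tensor of the triangle with dimensions $n_{12},n_{13},n_{23}$. It vanishes on $\{1,\ldots,n\}^3$ unless the product of any two of these dimensions is at most $n/r$.

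In that case the smallest dimension $n_0$ is at most $\sqrt{n/r}$. Cutting the ranges of all three indices into pieces of size $n_0$ shows that the triangle has rank
\[
\ll\frac{n_{12}n_{13}n_{23}}{n_0^3}\,n_0^{\omega+\varepsilon}\leq\frac nr\,n_0^{\omega-2+\varepsilon}\leq\Big(\frac nr\Big)^{(\omega+\varepsilon)/2}.
\]
By~\eqref{radical}, $O(n^{3\varepsilon})$ monomials of $H'$ remain for each $r$. Since $\omega\geq2$,
\[
\rCP T|_n\ll n^{10\varepsilon}(\log n)^3\sum_{r\leq n}(n/r)^{\omega/2}\ll n^{\omega/2+11\varepsilon}.
\]
As $\varepsilon$ is arbitrary, Lemma~\ref{center} and~\eqref{chain} complete the proof.
\end{proof}

\emph{Remark.} Two recent preprints, which are not used in our proofs, give $\omega\leq9/4$~\cite{OpenAI} and $\omega_d\geq d-1+\frac1{4(d-2)}$ for odd $d\geq3$~\cite[Proposition 6.5]{Anand}. Granting these bounds, the third order LCM tensor has canonical rank $n^{9/8+o(1)}$, and in every fixed odd order the canonical rank of the LCM tensor exceeds its TT rank by a power of $n$. The restriction to even order in Theorem~\ref{main} is then necessary.

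\section{Conclusions and future prospects}
For LCM tensors of fixed even order $d\geq4$, the number that Hakula, Ilmonen, and Kaarnioja identified as the maximal TT rank is also, up to a constant factor, the length of the shortest symmetric canonical decomposition. We have determined the common order of magnitude of these ranks and shown that it is the same for all nondegenerate symmetric multiplicative functions.

Several questions remain. Our constants are large, and we do not know whether $\rCP A/\rTT A$ converges as $n\to\infty$ for fixed even $d\geq4$. The exponent of the canonical rank is open for odd $d\geq5$. Finally, the decompositions are exact but use interpolation, so their conditioning would need to be studied before they are used in eigenvalue computations.

\end{document}
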